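\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{hyp}[thm]{Assumption}
\numberwithin{equation}{section}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\eps}{\varepsilon}

\title{Loss of positivity of the empirical covariance\\
in blind Gaussian time series prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A blind predictor of a stationary Gaussian series inverts the $K\times K$
Toeplitz matrix of unbiased empirical covariances, computed from one path of
length $N$. This matrix need not be positive definite. We show that it loses
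positivity at the window $K\sim N(\log\log N)^2/(4\log N)$, for every
continuous positive spectral density $f$. Well above this window, and as long
as $K=o(N)$, the smallest diagonal shift that restores positivity is
asymptotic to $(2/\pi^2)(\max f)K^2\log N/N^2$.
\end{abstract}

\tableofcontents
\bigskip
\noindent\textbf{Subject Class. MSC-2020}: 62M10, 62M20, 60B20, 60G15.

\section*{Introduction}

A forecaster who sees $N$ values of a stationary series, and does not know its
covariance, has to estimate the covariance and predict from the same path.
Espinasse, Gamboa and Loubes \cite{EGL} call this blind prediction. Their
predictor uses the last $K$ values and the $K\times K$ Toeplitz matrix
$\hat\Gamma_K$ of \emph{unbiased} empirical covariances, in which the sum at
lag $p$ is divided by $N-p$. As nothing guarantees that this matrix can be
inverted, they add a multiple of the identity to it. They work with windows
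such that $K\log K/N\to0$.

We ask when the failure that this precaution guards against really occurs.
For which windows does $\hat\Gamma_K$ stop being a covariance matrix, and how
large a shift is then needed? It is a textbook fact that the divisor $N$ always
gives a nonnegative matrix and that the divisor $N-p$ may not
\cite[\S7.2]{BD}. The first bad window is where the plug-in prediction
variance ceases to be positive and the plug-in partial autocorrelation leaves
$(-1,1)$. To our knowledge, not even its order of magnitude has been determined.

Earlier work on large autocovariance matrices mostly concerns the divisor $N$.
Banded and tapered versions are studied in operator norm in \cite{WP,MP,XW},
and Xiao and Wu \cite{XW} obtain the stochastic error $\sqrt{K\log K/N}$.
Bounds of this kind certify positivity only when $K\log K/N$ is small.
Basak, Bose and Sen \cite{BBS} show that the limiting spectral distribution is
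the true one whenever $K=o(N)$, so the bulk of the spectrum gives no warning
in that range. The closest work is that of Onatski and Kargin \cite{OK}. They
show that the smallest eigenvalue of the Gram matrix of a random Toeplitz or
circulant matrix tends to zero when its dimensions are proportional. Those
matrices are nonnegative by construction.

We prove that positivity is lost at
\[
K_N^\star=\frac{N(\log\log N)^2}{4\log N}.
\]
The threshold is sharp and does not depend on the spectral density. It lies
beyond the windows of order $N/\log N$ that norm bounds can reach. We also
find the size of the smallest eigenvalue on both sides of it. This reveals a
second threshold: a vanishing shift restores positivity if and only if
$K=o(N/\sqrt{\log N})$.

Section \ref{s:not} fixes the notation. Section \ref{s:filters} introduces the
filters on which the matrix is tested, and Section \ref{s:main} states the
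results. Section \ref{s:known} gives the prediction inequality behind the
constant $1/4$. The proofs are in Section \ref{s:app}.

\section{Notations and preliminary definitions}\label{s:not}

Let $(X_j)_{j\in\mathbb Z}$ be a real, centered, stationary Gaussian process,
observed at times $0,\dots,N-1$. Integrals and convolutions are taken on
$\mathbb R/2\pi\mathbb Z$ with its uniform probability measure, and
$|t|\in[0,\pi]$ is the distance from $t$ to $0$. For a function $g$ we write
$g^s=g(\cdot-s)$. The spectral density $f$ is the even function such that
$\E X_0X_p=\int f(t)e^{ipt}$. The following holds throughout.

\begin{hyp}\label{a:f}
The function $f$ is continuous and $m:=\min f>0$. We set $m':=\max f$.
\end{hyp}

We identify $x\in\mathbb C^n$ with the \emph{filter}
$x(t)=\sum_{j=0}^{n-1}x_je^{ijt}$, and write $\cP_n$ for the space of these
filters. Products are products of functions, and
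$\|x\|^2=\int|x|^2=\sum|x_j|^2$. Let $\Omega_M=\{2\pi j/M:0\le j<M\}$. For
$x\in\cP_n$, $M\ge n$ and every $t$,
\begin{equation}\label{e:quad}
\|x\|_\infty^2\le n\|x\|^2,\qquad
\frac1M\sum_{s\in\Omega_M}|x(t-s)|^2=\|x\|^2 .
\end{equation}
For a real function $g$, the $n\times n$ Hermitian Toeplitz matrix $T_n(g)$ is
defined by $x^*T_n(g)x=\int g|x|^2$. For matrices, $\|\cdot\|$ is the operator
norm and $\preceq$ is the order of quadratic forms. The sample $X\in\cP_N$ has
covariance $\Gamma=T_N(f)$, so that $m\Id\preceq\Gamma\preceq m'\Id$.

The unbiased and biased empirical covariances are, for $|p|<N$,
\[
\hat r(p)=\frac1{N-|p|}\sum_{j=0}^{N-1-|p|}X_jX_{j+|p|},\qquad
\check r(p)=\Big(1-\frac{|p|}N\Big)\hat r(p).
\]
Let $\hat\Gamma_K=(\hat r(j-k))_{0\le j,k<K}$ and
$\check\Gamma_K=(\check r(j-k))_{0\le j,k<K}$. In terms of the periodogram
$I_N(t)=|X(t)|^2/N$, we have $\check\Gamma_K=T_K(I_N)$, that is,
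$u^*\check\Gamma_Ku=\|uX\|^2/N$.

Our two objects are the last good window and the smallest admissible shift:
\[
\kappa_N=\max\{K\le N:\hat\Gamma_K\text{ is positive definite}\},\qquad
\alpha_N(K)=\max\{0,-\lmin(\hat\Gamma_K)\}.
\]
The matrices are nested. Hence $\hat\Gamma_K$ is positive definite exactly for
$K\le\kappa_N$, and $\alpha_N(K)$ is nondecreasing in $K$. The plug-in variance
of the one-step predictor with window $K$ is the Schur complement
$\det\hat\Gamma_{K+1}/\det\hat\Gamma_K$. If $\kappa_N<N$, it is positive for
$K<\kappa_N$ and nonpositive for $K=\kappa_N$.

We say that an event holds \emph{with high probability} (w.h.p.) if its
probability tends to $1$ as $N\to\infty$. The letter $C$ denotes constants that
depend only on $f$. The symbols $O$ and $o$ denote deterministic bounds, which
may also depend on the parameters fixed in a proof.

\section{Construction of the test filters}\label{s:filters}

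Let $D_n(t)=n^{-1}\sum_{j=0}^{n-1}e^{ijt}$. The Fej\'er kernel
$F_n=n|D_n|^2=\sum_{|p|<n}(1-|p|/n)e^{ipt}$ satisfies $\int F_n=1$ and
$0\le F_n(t)\le\min\{n,\pi^2/(nt^2)\}$. Let $\cH$ be the operator that
multiplies the $p$-th Fourier coefficient by $|p|$. For $u\in\cP_n$,
\begin{equation}\label{e:H}
\cH|u|^2=n\big(|u|^2-F_n*|u|^2\big).
\end{equation}
To first order in $|p|/N$, we have $\hat r(p)\approx(1+|p|/N)\check r(p)$.
The corresponding quadratic form is, for $u\in\cP_n$,
\begin{equation}\label{e:q}
q(u):=\int I_N\Big(|u|^2+\frac{\cH|u|^2}N\Big)
=\Big(1+\frac nN\Big)\frac{\|uX\|^2}N-\frac n{N^2}\int|X|^2\,(F_n*|u|^2).
\end{equation}
Both terms of this difference are nonnegative. To make it negative, we shall
multiply two filters. The first vanishes at one frequency and makes the second
term of \eqref{e:q} large. It is the extremal vector in the discrete Wirtinger
inequality of Fan, Taussky and Todd \cite{FTT}, which is part (b) below.

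\begin{lem}\label{l:sine}
Let $n\ge2$, $z\in\cP_{n-1}$ and $v=(1-e^{it})z$.
\begin{itemize}
\item[(a)] $(\cH|v|^2)(0)=-2\|z\|^2$.
\item[(b)] $\|v\|\ge2\sin(\pi/2n)\|z\|$, with equality when $z_j$ is
proportional to $\sin(\pi(j+1)/n)$.
\item[(c)] For every $u\in\cP_n$, at every point of the circle,
\[
|u|^2+\frac{\cH|u|^2}N\ge-\nu_n\|u\|^2,\qquad
\nu_n:=\frac1{2N\sin^2(\pi/2n)}+\frac{n^3}{N^2}.
\]
\end{itemize}
\end{lem}

The second filter confines $u$ to a narrow band, so that the first term of
\eqref{e:q} can be small. It is Dolph's window \cite{Dolph}. Let $\mathsf C_n$
be the Chebyshev polynomial of degree $n$. For $y>0$ with $\beta:=y/n\le1$, set
\[
W_{n,y}(t)=e^{int/2}\,
\frac{\mathsf C_n\big(\cos(t/2)/\cos(\beta/2)\big)}
     {\mathsf C_n\big(1/\cos(\beta/2)\big)}\ \in\cP_{n+1}.
\]

\begin{lem}\label{l:window}
We have $W_{n,y}(0)=1$, $|W_{n,y}|\le1$, and
\begin{equation}\label{e:W}
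|W_{n,y}(t)|^2\le4e^{-y}e^{g(t)},\qquad
g(t):=\frac{n}{\cos(\beta/2)}\sqrt{(\beta^2-t^2)_+}\,.
\end{equation}
Moreover $|W_{n,y}(t)|\ge\exp(-Cn^2t^2/y)$ for $|t|\le\beta/2$.
\end{lem}

\section{Asymptotic behavior of the empirical covariance matrix}\label{s:main}

The lemmas of this section, and all asymptotic statements in their proofs,
concern the following windows.

\begin{hyp}\label{a:K}
The sequence $K=K(N)$ satisfies $K/N\to0$ and $K\log N/N\to\infty$.
\end{hyp}

Two scales govern the problem:
\[
a=2\sqrt{\frac{K\log N}N},\qquad
\rho=\frac{K^2\log N}{N^2}=\frac{a^4}{16\log N}.
\]
Under Assumption \ref{a:K}, $a\to\infty$, $e^a=N^{o(1)}$ and
$N/K=4\log N/a^2=o(\log N)$. Let
$q_\star=\min\{q(u):u\in\cP_K,\ \|u\|=1\}$. The first lemma shows that $\rho$
bounds the effect of changing the divisor.

\begin{lem}\label{l:lin}
W.h.p., $\|\hat\Gamma_K-\check\Gamma_K\|\le C\rho$ and
$|\lmin(\hat\Gamma_K)-q_\star|\le C\rho K/N$.
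\end{lem}

The next two lemmas measure the depth of the gaps of the periodogram. Gaps
much deeper than $e^{-a}$ do not occur, while shallower ones can be found
within any large enough set of frequencies.

\begin{lem}\label{l:nogap}
For every $\eps>0$, w.h.p.\ $\lmin(\check\Gamma_K)\ge e^{-(1+\eps)a}$.
\end{lem}

\begin{lem}\label{l:gap}
Fix $0<\gamma<\gamma'\le1$. Let $n=n(N)$ and $y=y(N)>0$ be such that $n/K$ has
a limit in $(0,1)$ and $Ny^2/(4n)\le\gamma\log N$. Let $u=u_0W_{n,y}$, where
$u_0\in\cP_{K-n}$ and $\|u_0\|=1$. Let $Z\in\mathbb R^N$ be a centered Gaussian
vector with covariance $\Sigma\preceq m'\Id$, and let
$\mathcal S\subset\Omega_N$ have at least $N^{\gamma'}$ elements. Then w.h.p.,
uniformly in $\mathcal S$,
\[
\min_{s\in\mathcal S}\|u^sZ\|^2\le m'Ke^{-y}\log N .
\]
\end{lem}

The last two lemmas bound the negative part of the form $q$.

\begin{lem}\label{l:low}
For every $\eps>0$, w.h.p.\ $q_\star\ge-(1+\eps)\frac2{\pi^2}m'\rho$.
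\end{lem}

\begin{lem}\label{l:up}
Suppose that $\liminf K/K_N^\star\ge c$ for some $c\in(1,\infty)$, and let
$0<\eps<(1-c^{-1/2})^3$. Then w.h.p.\
$q_\star\le-\big((1-c^{-1/2})^3-\eps\big)\frac2{\pi^2}m'\rho$.
\end{lem}

Together they give the main result.

\begin{thm}\label{t:main}
Under Assumption \ref{a:f},
\[
\frac{4\log N}{N(\log\log N)^2}\,\kappa_N\longrightarrow1
\quad\text{in probability.}
\]
If moreover $K$ satisfies Assumption \ref{a:K}, the following hold.
\begin{itemize}
\item[(i)] If $\limsup K/K_N^\star<1$, then for every $\eps>0$, w.h.p.,
\[
e^{-(1+\eps)a}\le\lmin(\hat\Gamma_K)\le e^{-(1-\eps)a}.
\]
\item[(ii)] If $\liminf K/K_N^\star\ge c>1$, then for every $\eps>0$, w.h.p.,
\[
(1-c^{-1/2})^3-\eps\le
\frac{-\lmin(\hat\Gamma_K)}{(2/\pi^2)\,m'\rho}\le1+\eps .
\]
\item[(iii)] If $K/K_N^\star\to\infty$, then
\[
\frac{N^2}{K^2\log N}\,\lmin(\hat\Gamma_K)\longrightarrow-\frac2{\pi^2}\max f
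\quad\text{in probability.}
\]
\end{itemize}
\end{thm}

The threshold is where $e^{-a}$ meets $\rho$, which happens at
$a\sim\log\log N$. Above it, the negative eigenvalue that we exhibit comes from
a high peak of the periodogram in the middle of a gap. The test filter lives on
the gap and vanishes at the peak.

\begin{cor}[Smallest regularization]\label{c:ridge}
Let $K=K(N)\le N$ be any sequence of windows. If
$K\sqrt{\log N}/N\to\ell\in[0,\infty]$, then
\[
\alpha_N(K)\longrightarrow\frac{2\ell^2}{\pi^2}\max f\quad\text{in probability.}
\]
In particular, $\alpha_N(K)\to0$ in probability if and only if
$K=o(N/\sqrt{\log N})$.
\end{cor}

For the windows considered in \cite{EGL}, the matrix $\hat\Gamma_K$ is
therefore positive definite w.h.p. The shift used there remains useful for
bounding the inverse on the exceptional event.

Two limits of the theorem should be noted. When $K/K_N^\star$ has a finite
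limit $c>1$, part (ii) gives the order of the eigenvalue but only brackets its
constant. Also, the threshold involves an iterated logarithm, and we make no
claim about its accuracy at moderate sample sizes.

\section{A prediction inequality with known covariance}\label{s:known}

An autoregressive process of order $n$ whose spectral density is at most $1$,
and falls to $e^{-y}$ somewhere, has one-step prediction variance at most
$\cosh(y/2n)^{-2n}$. Applied to the spectral density $1/G$, this is the second
inequality below.

\begin{prop}\label{p:lev}
Let $G\ge1$ be a real trigonometric polynomial of degree at most $n$, with
$n\ge1$. For every $N\ge1$,
\[
\frac1N\log\det T_N(G)\ \ge\ \int\log G\ \ge\
2n\log\cosh\Big(\frac{\log\|G\|_\infty}{2n}\Big).
\]
\end{prop}

The first inequality is classical. The second is of Remez type, and we obtain
it from the partial autocorrelations, as Cybenko \cite{Cyb} does for condition
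numbers. For $y=\log\|G\|_\infty=o(n)$, its right side is asymptotic to
$y^2/(4n)$. The function $g$ in \eqref{e:W} has the same integral when
$\beta\to0$. This agreement is what makes the threshold sharp.

\section{Appendix}\label{s:app}

\subsection{Proof of Proposition \ref{p:lev}}

We use the Kolmogorov--Szeg\H{o} formula and the Levinson--Durbin recursion,
in their complex form \cite[Chapters 1 and 2]{Simon}. The ratio
$\det T_{j+1}(G)/\det T_j(G)$ is the prediction variance from $j$ past values
for the spectral density $G$. It is at least $\exp\int\log G$, which proves the
first inequality.

Now consider the spectral density $1/G$. Let $A_j$ be its prediction error
filter of order $j$, with $A_0=1$, and let $\sigma_j^2$ be the corresponding
variance. The partial autocorrelations $k_j$ satisfy $|k_j|<1$ and
\[
A_j=A_{j-1}-k_je^{ijt}\overline{A_{j-1}},\qquad
\sigma_j^2=(1-|k_j|^2)\sigma_{j-1}^2,\qquad \sigma_0^2=\int\frac1G\le1 .
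\]
By the Fej\'er--Riesz theorem, $1/G$ is autoregressive of order at most $n$. So
$G=|A_n|^2/\sigma_n^2$ and $\int\log G=-\log\sigma_n^2$. Write
$|k_j|=\tanh y_j$ and $y_0=-\log\sigma_0\ge0$. Since
$|A_j|\le(1+|k_j|)|A_{j-1}|$, we get
\[
\int\log G=2y_0+2\sum_{j=1}^n\log\cosh y_j,\qquad
\log\|G\|_\infty\le2y_0+2\sum_{j=1}^ny_j .
\]
The function $\log\cosh$ is convex, $1$-Lipschitz, and increasing on
$[0,\infty)$. Therefore
\[
\int\log G\ge2y_0+2n\log\cosh\Big(\frac1n\sum_{j=1}^ny_j\Big)
\ge2n\log\cosh\Big(\frac1n\sum_{j=0}^ny_j\Big),
\]
and the second inequality follows. \qed

\subsection{Proof of Theorem \ref{t:main} and Corollary \ref{c:ridge}}

\emph{Part (i).} There is $\eta>0$ such that $a\le(1-\eta)\log\log N$ for large
$N$. We may assume $\eps<\eta<1$. Then
$\rho e^{(1+\eps)a}=a^4e^{(1+\eps)a}/(16\log N)\to0$. By Lemmas \ref{l:lin} and
\ref{l:nogap}, $\lmin(\hat\Gamma_K)/\lmin(\check\Gamma_K)\to1$ in probability.
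As $\eps$ is arbitrary, it only remains to bound $\lmin(\check\Gamma_K)$ from
above.

Apply Lemma \ref{l:gap} with $Z=X$, $\mathcal S=\Omega_N$,
\[
n=\lfloor(1-\eps)K\rfloor,\qquad y=(1-\eps)a,\qquad u_0=\sqrt{K-n}\,D_{K-n}.
\]
Here $Ny^2/(4n)\sim(1-\eps)\log N$, so $\gamma=1-\eps/2$ and $\gamma'=1$ are
admissible. By \eqref{e:quad}, $\|u\|^2\ge|u(0)|^2/K\ge\eps$. Thus w.h.p.
\[
\lmin(\check\Gamma_K)\le\frac{m'Ke^{-y}\log N}{\eps N}
=\frac{m'a^2}{4\eps}\,e^{-(1-\eps)a},
\]
which proves (i).

\emph{Parts (ii) and (iii).} Part (ii) follows from Lemmas \ref{l:lin},
\ref{l:low} and \ref{l:up}, because $K/N\to0$. Part (iii) follows by taking $c$
arbitrarily large.

\emph{The threshold.} For $0<\eta<1$, the windows
$\lfloor(1-\eta)K_N^\star\rfloor$ and $\lceil(1+\eta)K_N^\star\rceil$ satisfy
Assumption \ref{a:K}. W.h.p., the first matrix is positive definite by (i), and
the second has a negative eigenvalue by (ii). So $\kappa_N$ lies between these
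two windows w.h.p.

\emph{The corollary.} For $0<\ell<\infty$, this is (iii). The cases $\ell=0$
and $\ell=\infty$ follow because $\alpha_N(K)$ is nondecreasing in $K$. If $K$
is not $o(N/\sqrt{\log N})$, then $K\ge\ell N/\sqrt{\log N}$ along a subsequence
for some $\ell>0$, and the same monotonicity shows that $\alpha_N(K)$ does not
tend to $0$. \qed

\subsection{Proofs of the gap and peak lemmas}

We use two auxiliary results, proved in Section \ref{s:tech}.

\begin{lem}\label{l:det}
For nonnegative Hermitian matrices $A$ and $B$,
\[
1-\tr(AB)\le\frac{\det(\Id+A+B)}{\det(\Id+A)\det(\Id+B)}\le1 .
\]
\end{lem}

The second is a local form of the classical fact that the maximum of the
periodogram is about $m'\log N$ \cite{ACH}.

\begin{lem}\label{l:mass}
Let $\mu(R)=\sup_s\int_{|t-s|\le R/K}|X(t)|^2$. For each fixed $R\ge1$, w.h.p.\
$\mu(R)\le(1+o(1))m'\log N$. Moreover, w.h.p., for all $K\le n\le2K$ and all
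$R\ge0$,
\begin{equation}\label{e:fejer}
\sup_s\int_{|t-s|\ge R/K}I_N(t)F_n(t-s)\le\frac{Ca^2}{1+R}.
\end{equation}
\end{lem}

We also recall the Laplace transform of a Gaussian quadratic form. Let $Z$ be
real, centered and Gaussian with covariance $\Sigma$, and let $S$ be a
nonnegative Hermitian matrix with entrywise conjugate $\bar S$. Then
$Z^*SZ=\frac12Z^*(S+\bar S)Z$, and
\begin{equation}\label{e:laplace}
\E e^{-Z^*SZ}=\det\big(\Id+\Sigma^{1/2}(S+\bar S)\Sigma^{1/2}\big)^{-1/2}.
\end{equation}
Since $\det(\Id+\Sigma^{1/2}B\Sigma^{1/2})=\det(\Id+B^{1/2}\Sigma B^{1/2})$ for
$B\succeq0$, this quantity is nonincreasing in $\Sigma$.

\begin{proof}[Proof of Lemma \ref{l:lin}]
The Fourier coefficients of $2F_{2K}-F_K$ equal $1$ for $|p|\le K$. Hence
\[
0\preceq\check\Gamma_K=T_K\big((2F_{2K}-F_K)*I_N\big)
\preceq2\|F_{2K}*I_N\|_\infty\Id ,
\]
and $\|\check\Gamma_K\|\le Ca^2$ w.h.p.\ by \eqref{e:fejer}.

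Let $\cH$ act on Hermitian $K\times K$ Toeplitz matrices by multiplying the
$p$-th diagonal by $|p|$. Then $\cH A=K(A-T_K(F_K)\circ A)$, where $\circ$ is
the entrywise product. The matrix $T_K(F_K)$ is nonnegative with unit diagonal,
so Schur's product theorem gives $\|\cH A\|\le2K\|A\|$. Now
\[
\hat\Gamma_K=\sum_{j\ge0}(\cH/N)^j\check\Gamma_K,
\]
and $q$ is the form of the first two terms of this series. Both bounds follow,
since $a^2K/N=4\rho$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:nogap}]
Fix $\eps\in(0,1/4)$ and set
\[
\lambda=e^{-(1+3\eps)a},\qquad\theta=e^{(1+2\eps)a},\qquad
L=\lfloor\eps K/2\rfloor,\qquad\Omega=\Omega_{2N}.
\]
We show that the event $\lmin(\check\Gamma_K)\le\lambda$ has probability
tending to $0$. Reducing an extreme eigenvalue to one frequency band is also
the strategy of Sen and Vir\'ag \cite{SV} for the top of the spectrum.

\emph{Step 1: localization.} On this event, take $u\in\cP_K$ with $\|u\|=1$ and
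$\int I_N|u|^2\le\lambda$. By \eqref{e:quad},
\[
\frac1{2N}\sum_{s\in\Omega}\int|uD_L^s|^2\Big(1+\frac{I_N}\lambda\Big)
\le\frac2L=\frac1{2N}\sum_{s\in\Omega}\frac2L|u(s)|^2 .
\]
So for some $s\in\Omega$, the integral on the left is at most $2|u(s)|^2/L$.
This integral is positive, hence $u(s)\ne0$. The filter $v_1=uD_L^s/u(s)$
satisfies $v_1(s)=1$, $\|v_1\|^2\le2/L$ and $\|v_1X\|^2\le2\lambda N/L$.

Put $v=v_1W_{L,4a}^s$ and $J_s=\{t:|t-s|\le4a/L\}$. Outside $J_s$ we have
$|v|^2\le4e^{-4a}|v_1|^2$. By \eqref{e:quad}, for large $N$,
\begin{equation}\label{e:adm}
v\in\cP_{K+2L},\quad v(s)=1,\quad\|v\|_\infty^2\le e^a,\quad
\theta\sum_{t\in\Omega\setminus J_s}|v(t)|^2\le\frac NK .
\end{equation}
In addition,
\begin{equation}\label{e:small}
\theta\|vX\|^2\le2\theta\lambda N/L=o(\log N).
\end{equation}

\emph{Step 2: rounding.} To any $v$ satisfying \eqref{e:adm} we attach a weight
$w$ on $\Omega$. If $t\in J_s$ and $\theta|v(t)|^2\ge1$, let $w(t)$ be the
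largest integer power of $e$ not exceeding $\theta|v(t)|^2$. Otherwise let
$w(t)=0$. Let $\mathcal W_s$ be the deterministic set of all weights obtained
in this way. The set $\Omega\cap J_s$ has $O(aN/K)=O(\log N/a)$ points, and
each $w(t)$ has at most $3a$ possible values. Hence
\begin{equation}\label{e:count}
|\mathcal W_s|\le\exp\big(O(\log N\,\log a/a)\big)=N^{o(1)},\qquad
\sum_\Omega w\le N^{o(1)} .
\end{equation}

For $h\ge0$ on $\Omega$, define the $N\times N$ matrix $S_h$ by
$x^*S_hx=\frac1{2N}\sum_\Omega h|x|^2$. Then $\tr S_h=\frac12\sum_\Omega h$,
and $S_{|v|^2}=T_N(|v|^2)$ by \eqref{e:quad}. Take
$h=\theta|v|^2\mathbf 1_{\{w=0\}}$. Then
\[
w\le\theta|v|^2\le e(w+h),\qquad
\sum_\Omega h\le|\Omega\cap J_s|+N/K=o(\log N).
\]
By Lemma \ref{l:det} and the bound $\det(\Id+S_h)\le e^{\tr S_h}$,
\[
\det(\Id+S_w)\ge e^{-\tr S_h}\det(\Id+S_w+S_h)
\ge N^{-o(1)}\det T_N(1+\theta|v|^2/e).
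\]
The symbol on the right has degree at most $K+2L\le(1+\eps)K$, and its maximum
is at least $\theta/e$. By Proposition \ref{p:lev}, the logarithm of its
determinant is at least
\[
(1-o(1))\frac{N(1+2\eps)^2a^2}{4(1+\eps)K}\ge(1+3\eps-o(1))\log N .
\]
So for large $N$, and for all $s\in\Omega$ and $w\in\mathcal W_s$,
\begin{equation}\label{e:bigdet}
\det(\Id+S_w)\ge N^{1+2\eps}.
\end{equation}

\emph{Step 3: union bound.} By \eqref{e:small}, our event implies that
$X^*S_wX\le o(\log N)$ for some $s\in\Omega$ and $w\in\mathcal W_s$. Fix such a
pair. Markov's inequality, \eqref{e:laplace} and $\Gamma\succeq m\Id$ bound the
probability of this inequality by
\[
N^{o(1)}\,\E e^{-X^*S_wX/m}\le N^{o(1)}\det(\Id+S_w+\bar S_w)^{-1/2}.
\]
By \eqref{e:bigdet}, this is always at most $N^{-1/2}$ for large $N$. We use
that bound for the $O(N^{1/3})$ points $s$ within distance $N^{-2/3}$ of $0$ or
$\pi$. For the other points, $|t+t'|\ge N^{-2/3}$ for all $t,t'\in J_s$, so
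\[
\tr(S_w\bar S_w)=\frac14\sum_{t,t'\in\Omega}w(t)w(t')|D_N(t+t')|^2
\le N^{-2/3+o(1)} .
\]
Lemma \ref{l:det} and \eqref{e:bigdet} then bound the probability by
$N^{-1-2\eps+o(1)}$. By \eqref{e:count}, the total is at most
$N^{-1/6+o(1)}+N^{-2\eps+o(1)}$, which tends to $0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:gap}]
We have $y=O(a)$, so $e^y=N^{o(1)}$ and $\beta=y/n\to0$. Set $\theta=e^y/K$ and
$B_s=\theta T_N(|u^s|^2)$. These matrices are unitarily equivalent.

\emph{Step 1: one frequency.} Let $M=N+K$. By \eqref{e:quad}, $\Id+B_0$ is a
principal submatrix of the circulant matrix with eigenvalues
$1+\theta|u(t)|^2$, $t\in\Omega_M$. These eigenvalues are at least $1$, so
interlacing bounds $\det(\Id+B_0)$ by their product. By \eqref{e:W},
\[
\log(1+\theta|u|^2)\le\log\big(1+4e^g|u_0|^2/K\big)\le g+4|u_0|^2/K .
\]
The function $g$ is unimodal, with $\max g=O(y)$ and
$\int g=y^2/(4n\cos(\beta/2))$. Summing over $\Omega_M$ gives
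\[
\log\det(\Id+B_s)\le M\int g+2\max g+\frac{4M}K\le(\gamma+o(1))\log N .
\]
Let $Y_s=\exp(-\theta\|u^sZ\|^2/m')\in(0,1]$ and
$A_s=\Sigma^{1/2}(B_s+\bar B_s)\Sigma^{1/2}/m'$. By \eqref{e:laplace} and Lemma
\ref{l:det},
\[
\E Y_s=\det(\Id+A_s)^{-1/2}\ge\det(\Id+B_s+\bar B_s)^{-1/2}
\ge\det(\Id+B_s)^{-1}\ge N^{-\gamma-o(1)} .
\]

\emph{Step 2: second moment.} Let $\chi_{ss'}=\tr(A_sA_{s'})\ge0$. We have
$\E Y_sY_{s'}=\det(\Id+A_s+A_{s'})^{-1/2}$. If $\chi_{ss'}\le1/2$, Lemma
\ref{l:det} bounds this by $(1+\chi_{ss'})\E Y_s\,\E Y_{s'}$. If
$\chi_{ss'}>1/2$, we bound it by $\E Y_s$. In both cases,
\[
\operatorname{Cov}(Y_s,Y_{s'})\le2\chi_{ss'}\,\E Y_s .
\]
Since $\|u\|\le1$, \eqref{e:quad} gives
$\sum_{s'\in\Omega_N}A_{s'}\preceq2\theta N\Id$, and we also have
$\tr A_s\le2\theta N$. Therefore
$\sum_{s'}\chi_{ss'}\le4\theta^2N^2=N^{o(1)}$.

The sum $Y=\sum_{s\in\mathcal S}Y_s$ thus satisfies
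$\E Y\ge N^{\gamma'-\gamma-o(1)}$ and $\operatorname{Var}Y\le N^{o(1)}\E Y$,
uniformly in $\mathcal S$. By Chebyshev's inequality, $Y\ge1$ w.h.p. Then
$Y_s\ge1/N$ for some $s\in\mathcal S$, which is the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:low}]
We use a partition of unity in frequency, in the manner of the IMS localization
formula \cite[\S3.1]{CFKS}. It produces no error term here, because $q(u)$ is
linear in $|u|^2$.

Fix $\eps\in(0,1)$, and let $L=\lfloor\eps K\rfloor$, $n=K+L$ and
$R=\eps^{-2}$. Work on the events of Lemma \ref{l:mass}. For $u\in\cP_K$ with
$\|u\|=1$, put $v_s=\sqrt L\,uD_L^s\in\cP_n$. Then $|v_s|^2=|u|^2F_L^s$, whose
integral over $s$ is $|u|^2$. Consequently
\[
q(u)=\int_s\int_tI_N(t)G_s(t),\qquad G_s:=|v_s|^2+\frac{\cH|v_s|^2}N,\qquad
\int_s\|v_s\|^2=1 .
\]
On the region $|t-s|\le R/K$ we use Lemma \ref{l:sine}(c). Since
$\nu_n\sim2n^2/(\pi^2N)$, this region contributes at least
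\[
-\nu_n\frac{\mu(R)}N\ge-(1+o(1))(1+\eps)^2\frac2{\pi^2}m'\rho .
\]
On the region $|t-s|>R/K$ we use $G_s\ge-\frac nNF_n*|v_s|^2$, which follows
from \eqref{e:H}. This region contributes at least
\[
-\frac nN\int_{t'}|u(t')|^2\int_tI_N(t)F_n(t-t')\,\omega(t,t'),\qquad
\omega(t,t'):=\int_{s:\,|s-t|>R/K}F_L(t'-s).
\]
We always have $\omega\le1$. If $|t-t'|\le R/(2K)$, then
$\omega\le CK/(LR)\le C\eps$. Applying \eqref{e:fejer} with $0$ and with $R/2$
bounds the integral over $t$ by $C\eps a^2+Ca^2/R\le C\eps a^2$. So the second
region contributes at least $-C\eps\rho$. As $C$ does not depend on $\eps$, the
lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:up}]
Let $\tau=c^{-1/2}$, $d=N/K$, $n=\lfloor\tau K\rfloor$ and $y=\log(d\log d)$.
Then $d\to\infty$ and $y\sim\log d$. By hypothesis,
$d\le(4+o(1))\log N/(c(\log\log N)^2)$. In particular $\log d\le\log\log N$ for
large $N$, and
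\begin{equation}\label{e:cost}
\frac{Ny^2}{4n}\le(\tau+o(1))\log N,\qquad
Ke^{-y}\log N=\frac{N\rho}{\log d}=o(N\rho).
\end{equation}
Fix $\delta>0$ so small that $(1-2\delta)(1-\tau-4\delta)>2\delta$ and
$\delta<1/4$.

\emph{Step 1: the filter.} Let $n'=K-n$, and let $u_0=(1-e^{it})z\in\cP_{n'}$
be the extremal filter of Lemma \ref{l:sine}(b), with $\|u_0\|=1$. Its
coefficients are $\sqrt{2/n'}\cos(\pi(j+\frac12)/n')$, and
$\|z\|\sim(1-\tau)K/\pi$. Put
\[
u=u_0W_{n,y}\in\cP_K,\qquad b=F_K*|u|^2 .
\]
Then $\|u\|\le1$. We have $\|z\|_\infty=O(K^{3/2})$ by \eqref{e:quad}, and the
coefficients of $u_0$, extended by zero, have total variation $O(K^{-1/2})$.
Hence
\begin{equation}\label{e:u}
|u(t)|=O\big(\min\{K^{3/2}|t|,\ K^{-1/2}|t|^{-1}\}\big).
\end{equation}
Since $u(0)=0$, identity \eqref{e:H} and Lemma \ref{l:sine}(a) give
$Kb(0)=2\|zW_{n,y}\|^2$. For fixed $R$, Lemma \ref{l:window} shows that
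$|W_{n,y}|\to1$ uniformly on $|t|\le R/K$, because $y\to\infty$. Also
$\int_{|t|>R/K}|z|^2\le CK^2/R^2$, because $\|u_0\|=1$. It follows that
$\|zW_{n,y}\|\sim\|z\|$. Finally $0\le b\le K$, so Bernstein's inequality for
trigonometric polynomials gives $|b'|\le K^2$. To summarize,
\begin{equation}\label{e:b}
b(0)\sim\frac2{\pi^2}(1-\tau)^2K,\qquad|b(t)-b(0)|\le K^2|t| .
\end{equation}

\emph{Step 2: separating the peaks from the sample.} Define $\varphi\in\cP_N$
by $\varphi_j=\sqrt{2/N}\sin(\pi j/N)$. Then $\|\varphi\|=1$, and the equality
case of Lemma \ref{l:sine}(b) gives
\begin{equation}\label{e:phi}
\int t^2|\varphi(t)|^2\le C/N^2 .
\end{equation}
Since $\varphi_j^2=(1-\cos(2\pi j/N))/N$, the translates of $\varphi$ by two
points of $\Omega_N$ at least two steps apart are orthogonal.

Choose a closed interval $J\subset(0,\pi)$ of positive length on which
$f\ge(1-\delta)m'$. Let $\mathcal G$ be the set of points $2\pi j/N$ in the
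middle half of $J$ with $j$ a multiple of $\lceil N^\delta\rceil$. Its size is
of order $N^{1-\delta}$. The vectors
\[
\psi_s=(\varphi^s+\varphi^{-s})/\sqrt2,\qquad s\in\mathcal G,
\]
are real and orthonormal. Let $\Pi$ be the orthogonal projection onto their
span, and let $\tilde J=J\cup(-J)$.

By \eqref{e:phi}, each $\psi_s$ has $L^2$ norm $O(1/N)$ outside $\tilde J$. So
every unit vector in the range of $\Pi$ has norm
$O(\sqrt{|\mathcal G|}/N)=o(1)$ outside $\tilde J$. Pairing $x\in\cP_N$ with
such vectors, and using $f\ge m$ for the last term, we obtain
\[
\|\Pi x\|\le\Big(\int_{\tilde J}|x|^2\Big)^{1/2}+o(1)\|x\|
\le\big(((1-\delta)m')^{-1/2}+o(1)\big)(x^*\Gamma x)^{1/2}.
\]
Thus $\Gamma\succeq m''\Pi$ for large $N$, where $m''=(1-2\delta)m'$. We may
therefore realize the sample as
\[
X=\sqrt{m''}\sum_{s\in\mathcal G}\zeta_s\psi_s+Z .
\]
Here the $\zeta_s$ are independent standard Gaussian variables, and $Z$ is an
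independent centered Gaussian vector with covariance $\Gamma-m''\Pi$.

The variance of $\langle Z,\psi_s\rangle$ is at most $m'-m''=2\delta m'$. The
complex Gaussian variable $R_s=\int X\,\overline{\varphi^s}\,(b^s-b(0))$ has
second moment at most $m'\|\varphi\,(b-b(0))\|^2=O(K^4/N^2)$, by \eqref{e:b}
and \eqref{e:phi}. A union bound shows that w.h.p., for all $s\in\mathcal G$,
\begin{equation}\label{e:typical}
|\zeta_s|\le\sqrt{2\log N},\qquad
|\langle Z,\psi_s\rangle|\le2\sqrt{\delta m'\log N},\qquad
|R_s|\le o(K\sqrt{\log N}).
\end{equation}

\emph{Step 3: a peak inside a gap.} Let
\[
\mathcal S=\{s\in\mathcal G:\ \zeta_s^2\ge2(1-\tau-4\delta)\log N\}.
\]
Its size is binomial with mean $N^{\tau+3\delta-o(1)}$, so
$|\mathcal S|\ge N^{\tau+2\delta}$ w.h.p. Condition on $(\zeta_s)$ and apply
Lemma \ref{l:gap} to $Z$, with $\gamma=\tau+\delta$ and
$\gamma'=\tau+2\delta$. By \eqref{e:cost}, w.h.p.\ there is $s\in\mathcal S$
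with $\|u^sZ\|^2\le o(N\rho)$. Fix such an $s$, and assume \eqref{e:typical}.

We first check that the peaks do not fill the gap. By \eqref{e:u} and
\eqref{e:phi}, $\|u^s\varphi^s\|=O(K^{3/2}/N)$. For $\Delta=|s-s'|>0$, the same
estimates give
\[
\|u^s\varphi^{s'}\|^2\le\sup_{|t|\ge\Delta/2}|u(t)|^2
+K\int_{|t|\ge\Delta/2}|\varphi(t)|^2=O\Big(\frac1{K\Delta^2}\Big).
\]
The points of $\mathcal G\cup(-\mathcal G)$ are at least $N^{\delta-1}$ apart.
The triangle inequality then yields
\[
\|u^s(X-Z)\|=O\Big(\sqrt{\log N}\,
\big(K^{3/2}N^{-1}+K^{-1/2}N^{1-\delta}\log N\big)\Big)=o(\sqrt{N\rho}).
\]
Hence
\begin{equation}\label{e:first}
\|u^sX\|^2/N\le o(\rho).
\end{equation}

Next we bound the second term of \eqref{e:q}. Since $X$ is real,
\[
|\langle X,\varphi^s\rangle|\ge\frac{|\langle X,\psi_s\rangle|}{\sqrt2}
\ge\sqrt{\Theta m'\log N},\qquad
\Theta:=\Big(\sqrt{(1-2\delta)(1-\tau-4\delta)}-\sqrt{2\delta}\Big)^2 .
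\]
By \eqref{e:b} and \eqref{e:phi}, $\int|\varphi|^2b\sim b(0)$. The
Cauchy--Schwarz inequality with weight $b^s$ gives
\begin{equation}\label{e:second}
\int|X|^2b^s\ge
\frac{|b(0)\langle X,\varphi^s\rangle+R_s|^2}{\int|\varphi|^2b}
\ge(1-o(1))\,b(0)\,\Theta m'\log N .
\end{equation}
Insert \eqref{e:first} and \eqref{e:second} into \eqref{e:q}, applied in
$\cP_K$, and use \eqref{e:b}. We find
\[
q(u^s)\le-(1-o(1))(1-\tau)^2\,\Theta\,\frac2{\pi^2}m'\rho .
\]
The right side is negative and $\|u^s\|\le1$, so it also bounds $q_\star$. As
$\Theta\to1-\tau$ when $\delta\to0$, the lemma is proved.
\end{proof}

\subsection{Technical lemmas}\label{s:tech}

\begin{proof}[Proof of Lemma \ref{l:sine}]
Let $h(u,v)=\sum_{j,k}|j-k|u_j\bar v_k$, so that $(\cH|v|^2)(0)=h(v,v)$. The
number $|j-k|$ counts the integers $l$ with $\min(j,k)\le l<\max(j,k)$. For
$v=(1-e^{it})z$, we have $\sum_{j\le l}v_j=z_l$ and $\sum_{j>l}v_j=-z_l$. This
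proves (a).

For (b), $\|v\|^2$ is the form in $z$ of the tridiagonal matrix of size $n-1$
with diagonal entries $2$ and off-diagonal entries $-1$. Its least eigenvalue
is $4\sin^2(\pi/2n)$, with the stated eigenvector.

For (c), it suffices by translation to consider $t=0$. Write $u=u(0)D_n+v$.
This decomposition is orthogonal and $v(0)=0$. By (a) and (b),
$h(v,v)\ge-\|u\|^2/(2\sin^2(\pi/2n))$. Moreover $h(D_n,D_n)\ge0$ and
$|h(D_n,v)|\le n\sum|v_k|\le n^{3/2}\|u\|$. We conclude with
\[
|u(0)|^2-\frac{2n^{3/2}}N|u(0)|\,\|u\|\ge-\frac{n^3}{N^2}\|u\|^2 .
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:window}]
Let $x(t)=\cos(t/2)/\cos(\beta/2)$ for $|t|\le\pi$. We have
$|\mathsf C_n|\le1$ on $[0,1]$, and
$\mathsf C_n(x)=\cosh(n\operatorname{arccosh}x)$ is increasing for $x\ge1$.
Hence $|W_{n,y}|\le W_{n,y}(0)=1$. Since $1/\cos(\beta/2)\ge\cosh(\beta/2)$,
the denominator of $W_{n,y}$ is at least $e^{y/2}/2$. For $|t|\le\beta$,
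\[
x(t)^2-1=\frac{\sin((\beta+t)/2)\sin((\beta-t)/2)}{\cos^2(\beta/2)}
\le\frac{\beta^2-t^2}{4\cos^2(\beta/2)} .
\]
Together with $\mathsf C_n(x)\le\exp(n\sqrt{x^2-1})$ for $x\ge1$, this gives
\eqref{e:W}.

For $|t|\le\beta/2$, we have $x(t)^2-1\ge\beta^2/C$ and
$0\le x(0)-x(t)\le Ct^2$. The derivative of $\log\mathsf C_n$ at $x>1$ is at
most $n/\sqrt{x^2-1}$. So $-\log|W_{n,y}(t)|\le Cnt^2/\beta=Cn^2t^2/y$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:det}]
Put $A'=(\Id+A)^{-1}A$ and $B'=B(\Id+B)^{-1}$. Then
\[
\Id+A+B=(\Id+A)(\Id-A'B')(\Id+B).
\]
The eigenvalues $x_i$ of $A'B'$ lie in $[0,1)$. Their sum is at most $\tr(AB)$,
because $0\preceq A'\preceq A$ and $0\preceq B'\preceq B$. It remains to use
$1-\sum x_i\le\prod(1-x_i)\le1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:mass}]
We use the following consequence of Lemma 1 of Laurent and Massart \cite{LM}.
If $\xi$ is a standard Gaussian vector, $A\succeq0$ is real and $x>0$, then
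\[
\mathbb P\Big(\xi^*A\xi>\tr A+2\sqrt{x\|A\|\tr A}+2x\|A\|\Big)\le e^{-x}.
\]
Take $O(K)$ equally spaced arcs $J$ of radius $2R/K$, so that every arc of
radius $R/K$ lies in one of them. As $|X(t)|$ is even, $\int_J|X|^2$ has the
law of $\xi^*A\xi$ with
\[
A=\Gamma^{1/2}\,T_N\Big(\frac{\mathbf 1_J+\mathbf 1_{-J}}2\Big)\,\Gamma^{1/2},
\qquad\tr A=O(N/K)=o(\log N).
\]
If $J$ and $-J$ are disjoint, then $\|A\|\le m'/2$, and we take $x=\log N$. For
the $O(1)$ remaining arcs, $\|A\|\le m'$, and we take $x=\frac12\log N$. In both
cases the bound is at most $(1+o(1))m'\log N$. The total probability of failure
is $O(K/N+N^{-1/2})$, which tends to $0$.

For \eqref{e:fejer}, split the circle into the sets
$\{j\le K|t-s|<j+1\}$, $j\ge0$. On the $j$-th set, $F_n(t-s)\le CK/(1+j)^2$,
and the integral of $I_N$ is at most $2\mu(1)/N$. Sum over
$j\ge\lfloor R\rfloor$, and use $K\mu(1)/N\le Ca^2$.
\end{proof}

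\end{document}
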